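# The Running Time of Langevin Monte-Carlo for Sparse Aggregation with an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponentially weighted aggregate (EWA) with a Student prior satisfies a sharp sparsity oracle inequality for every design matrix. We ask whether the Langevin method used to compute it also has a guarantee that needs no condition on the design.

We first prove an isoperimetric inequality for the product of this prior with any log-concave likelihood. It implies that the PAC-Bayesian bound on the risk also controls the logarithm of the running time, provided the temperature is lowered gradually. For an $s$-sparse signal of polynomial size, with $n$ observations and $M$ variables, annealed Langevin Monte-Carlo computes the EWA in $(nM)^{O(s)}$ steps. No cooling schedule gives the diffusion an exponent sublinear in $s$.

We then show that annealing cannot be omitted. For every $k$ there are 4-sparse problems on which the diffusion at constant temperature has a loss bounded away from zero up to time $n^k$, although the EWA has risk $O(\log n/n)$.

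## 1. Introduction

Sparse regression offers two kinds of guarantees. Convex methods such as the Lasso run in polynomial time, but their fast rates require conditions on the Gram matrix. Best subset selection requires no such condition, but it inspects about $M^s$ models when $s$ of the $M$ variables are relevant. There is complexity-theoretic evidence that the two advantages cannot be combined [20].

Dalalyan and Tsybakov [8] studied a third procedure. One observes $Y=f+\xi\in\mathbb R^n$ and a deterministic $n\times M$ matrix $\mathbb X$ whose columns have Euclidean norm $\sqrt n$. We write $|\cdot|$ for the Euclidean norm, $\mathcal K$ for the Kullback-Leibler divergence and $\mu(g)$ for $\int g\,d\mu$. The loss of $\lambda\in\mathbb R^M$ is $|\mathbb X\lambda-f|^2/n$. Given $\beta,\tau>0$, put

$$\Phi(\lambda)=\frac{|Y-\mathbb X\lambda|^2}{\beta},\qquad U(\lambda)=2\sum_{j=1}^M\log(\tau^2+\lambda_j^2).$$

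The *sparsity prior* is $\pi\propto e^{-U}$. Its coordinates are independent and have variance $\tau^2$. For $\eta\in[0,1]$ let $\nu_\eta\propto e^{-\eta\Phi}\pi$. The EWA $\hat\lambda$ is the mean of $\nu_1$.

For $\mathcal N(0,\sigma^2)$ errors and $\beta\ge4\sigma^2$, Theorem 1 of [8] bounds the risk of $\hat\lambda$ by $\beta\Gamma/n$, where

$$\Gamma=\inf_p\Big\{\int\frac{|\mathbb X\lambda-f|^2}{\beta}\,p(d\lambda)+\mathcal K(p,\pi)\Big\}=-\log\int e^{-|\mathbb X\lambda-f|^2/\beta}\,\pi(d\lambda).\tag{1}$$

Taking for $p$ a translate of $\pi$ gives the sparsity oracle inequality: for every $\lambda^*$,

$$\Gamma\le\frac{|\mathbb X\lambda^*-f|^2+nM\tau^2}{\beta}+4\sum_j\log\Big(1+\frac{|\lambda_j^*|}{\tau}\Big).\tag{2}$$

The experiments of [8] use this prior with $\beta=4\sigma^2$ and $\tau=4\sigma/\sqrt{nM}$, which we call the *default tuning*. They approximate $\hat\lambda$ by a time average of the Euler scheme for the Langevin diffusion

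$$dL_t=-(\eta_t\nabla\Phi+\nabla U)(L_t)\,dt+\sqrt2\,dW_t,\tag{3}$$

with $\eta_t\equiv1$ and $L_0=0$. This is Langevin Monte-Carlo (LMC). Convergence is proved in [8] for a prior with an extra exponential factor, and the necessary running time is left open.

The main attraction of (2) is that it holds for every design. We ask whether the same number $\Gamma$ controls the running time, again for every design. The answer depends on the schedule $\eta_t$.

* If $\eta_t$ increases slowly from $0$ to $1$, then $e^{O(\Gamma)}$ iterations suffice, up to polynomial factors (Theorem 2).
* For every nondecreasing schedule, time $e^{c\Gamma}$ can be necessary (Theorem 3).
* If $\eta_t\equiv1$, no bound of this form holds, even for 4-sparse signals (Theorem 4).

Non-asymptotic theory for LMC began with log-concave targets [7]. Bounds beyond that case are expressed through a weak Poincaré constant [15] or the action of an annealing curve [9], and these quantities must then be estimated for the target at hand. Cattiaux and Guillin [4], motivated by [8], bound the Poincaré constant of a perturbed measure through moments of its density. Those bounds, like the earlier ones in [2], assume that the perturbed measure is log-concave. Polynomial-time samplers for sparse posteriors are known under restricted eigenvalue, restricted isometry or random design assumptions [6, 11, 12, 14, 19]. To our knowledge, no earlier bound for LMC on $\nu_1$ is polynomial for all designs, even when $s=1$.

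On the negative side, [19] shows that posterior concentration does not imply fast mixing of a discrete sampler from its worst starting point. Cold starts can fail in nonlinear regression [1], and nearly collinear columns create bad local minima for separable penalties [21]. Our examples also use nearly collinear columns. The trap of Theorem 4 has a further feature: it is sustained by the noise, and the diffusion enters it from the standard starting point with probability tending to one.

Section 2 contains the isoperimetric inequality, Section 3 the upper bound and Section 4 the lower bounds. Technical proofs are in the Appendix.

## 2. An isoperimetric inequality for the sparsity prior

In this section $\Phi:\mathbb R^M\to[0,\infty)$ is any convex function and $\nu\propto e^{-\Phi}\pi$. We use the same letter for a measure and its Lebesgue density.

**Theorem 1.** *Let $g\in C^1(\mathbb R^M)$ and $a_0<a_1$. Suppose that $A_0=\{g\le a_0\}$ and $A_1=\{g\ge a_1\}$ both have $\nu$-measure at least $\delta>0$, and let $\nu^i=\nu(\cdot\,|A_i)$. Then*

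$$a_1-a_0\le\frac{\nu^0(|\lambda|)+\nu^1(|\lambda|)}{\delta}\,\exp\big\{4\mathcal K(\nu^0,\pi)+4\mathcal K(\nu^1,\pi)\big\}\int|\nabla g|\,d\nu .$$

The prior fails to be log-concave in each of its $M$ coordinates, so a coordinatewise perturbation argument would lose a factor exponential in $M$. In Theorem 1 the dimension does not appear in the exponent.

The proof uses two coordinate systems. The likelihood is log-concave in $\lambda$, while the prior is log-concave in the variables $\operatorname{arsinh}(\lambda_j/\tau)$. The Knothe coupling [10] is the same in both systems, so both convexities can be used at once. The interpolation argument comes from [10, 13]. Reducing a heavy-tailed product to one with exponential tails is also the device of [3].

We need a version of Talagrand's transport inequality for the exponential law [18]. Let $\varpi$ be the probability density proportional to $\cosh^{-3}u$. It is the law of $\operatorname{arsinh}(\lambda_j/\tau)$ under $\pi$.

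**Lemma 1.** *Let $q$ be a density on $\mathbb R$ such that $q/\varpi$ is continuous, positive and bounded. If $u\mapsto u+\theta(u)$ is the increasing map sending $\varpi$ to $q$, then $\int\log\cosh\theta\,d\varpi\le\mathcal K(q,\varpi)$.*

The lemma is proved in the Appendix.

*Proof of Theorem 1.* By scaling, take $\tau=1$. Let $p_0,p_1\le\nu/\delta$ be densities such that each $p_i/\pi$ is continuous, positive and bounded.

Let $u\sim\varpi^{\otimes M}$, and let $X^i(u)\sim p_i$ be given by the Knothe map. Thus $X_j^i$ depends on $u_1,\dots,u_j$, and as a function of $u_j$ it is the increasing map from $\varpi$ to the conditional law of $\lambda_j$ given the previous coordinates. It is $C^1$ in $u_j$, and

$$\prod_j\partial_jX_j^i=\frac{\varpi^{\otimes M}(u)}{p_i(X^i)}.$$

Write $X_j^i=\sinh(u_j+\theta_j^i)$ and $Q=\prod_j\cosh\theta_j^0\cosh\theta_j^1\ge1$. Lemma 1 and the chain rule for $\mathcal K$ give

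$$\mathbf E\log Q\le K:=\mathcal K(p_0,\pi)+\mathcal K(p_1,\pi).\tag{4}$$

Put $Z^t=(1-t)X^0+tX^1$ and $\langle x\rangle=\sqrt{1+x^2}$. For $a,b>0$ we have

$$(1-t)a+tb\le\cosh^2\big(\tfrac12\log(a/b)\big)\,a^{1-t}b^t .$$

Indeed, $((1-t)a+tb)((1-t)/a+t/b)\le(a+b)^2/(4ab)$, and the second factor is at least $a^{t-1}b^{-t}$.

We apply this with $a=\langle X_j^0\rangle$ and $b=\langle X_j^1\rangle$. Since $\log\cosh$ is 1-Lipschitz, $|\log(a/b)|\le|\theta_j^0-\theta_j^1|$. Moreover $\cosh^2((\theta_j^0-\theta_j^1)/2)\le\cosh\theta_j^0\cosh\theta_j^1$. The functions $\langle\cdot\rangle$ and $\Phi$ are convex and $\pi\propto\prod_j\langle\lambda_j\rangle^{-4}$, so

$$\nu(Z^t)\ge Q^{-4}\,\nu(X^0)^{1-t}\nu(X^1)^t.$$

By the arithmetic-geometric mean inequality,

$$\prod_j\partial_jZ_j^t\ge\frac{\varpi^{\otimes M}(u)}{p_0(X^0)^{1-t}p_1(X^1)^t}\ge\frac{\delta\,\varpi^{\otimes M}(u)}{Q^4\,\nu(Z^t)}.$$

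The map $Z^t$ is triangular and increasing, so we may change variables one coordinate at a time. This yields $\mathbf E[Q^{-4}|\nabla g(Z^t)|]\le\nu(|\nabla g|)/\delta$. Integrating over $t\in[0,1]$, we get

$$\mathbf E\Big[\frac{|g(X^1)-g(X^0)|}{Q^4\,|X^1-X^0|}\Big]\le\frac{\nu(|\nabla g|)}{\delta},$$

with the convention $0/0=0$. Fix $0<a<a_1-a_0$, and let $P$ be the probability that $g(X^1)-g(X^0)\ge a$. Jensen's inequality conditionally on this event, together with (4), gives

$$\frac{a\,P^2e^{-4K/P}}{p_0(|\lambda|)+p_1(|\lambda|)}\le\frac{\nu(|\nabla g|)}{\delta}.$$

Finally take $p_0\propto e^{-k(g-a_0)_+}\nu$ and $p_1\propto e^{-k(a_1-g)_+}\nu$, and let $k\to\infty$. The ratios $p_i/\pi$ converge boundedly to $\nu^i/\pi$. Hence the divergences and first moments converge, and $P\to1$. Letting $a\uparrow a_1-a_0$ ends the proof. ∎

The passage to convergence of the diffusion is the usual one for weak Poincaré inequalities [17].

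**Corollary 1.** *Let $\Phi$ also be smooth with Lipschitz gradient. Let $P_t$ be the Langevin semigroup of $\nu$, and put $\chi=\int(d\nu/d\pi)^2d\pi$. For every measurable $g$ with values in $[0,1]$,*

$$\int|P_tg-\nu(g)|\,d\nu\le6\sqrt\chi\,(M\tau^2/t)^{1/38}.$$

*Proof.* Put $\delta=\sqrt\chi(M\tau^2/t)^{1/38}$; we may assume $\delta<1/2$. The function $P_tg$ is smooth, and $\nu(|\nabla P_tg|^2)\le1/t$ by the spectral theorem. Let $a_0\le a_1$ be its quantiles of orders $\delta$ and $1-\delta$. The integral to be bounded is at most $a_1-a_0+4\delta$.

Apply Theorem 1 to $P_tg$. Jensen's inequality gives $\mathcal K(\nu^i,\pi)\le\log(\chi/\delta^2)$, and the Cauchy-Schwarz inequality gives $\nu^i(|\lambda|)\le\sqrt{\chi M\tau^2}/\delta$. Since $\chi\ge1$,

$$a_1-a_0\le2\chi^{17/2}\delta^{-18}(M\tau^2/t)^{1/2}\le2\delta.\qquad∎$$

## 3. Computation of the EWA by annealed Langevin Monte-Carlo

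We return to the quadratic loss. We assume only that

$$\mathbf E\,e^{v^\top\xi}\le e^{\sigma^2|v|^2/2}\quad\text{for all }v\in\mathbb R^n,\qquad\beta\ge4\sigma^2.\tag{5}$$

The algorithm follows the standard tempering path from the prior to the posterior [16]. It starts from a draw from $\pi$ and runs $J+1$ stages. Stage $k$ consists of $N$ Euler steps

$$L\leftarrow L-h\,(\eta\nabla\Phi+\nabla U)(L)+\sqrt{2h}\,\mathcal N(0,I_M),\qquad\eta=\min(k/J,1).$$

The output $\bar L$ is the average of the iterates of the last stage. We measure the size of the problem by

$$D=n+M+(|f|^2+nM\tau^2)/\beta .$$

**Theorem 2.** *There are absolute constants $C$ and integers $C_1<C_2$ with the following property. Assume (5), and let $B\ge\max(D,e^\Gamma)$ be an integer. Take $J=B^3$, $h=\tau^2B^{-C_1}$ and $N=B^{C_2}$. Then, with probability at least $1-2/B$ over the noise, the law of the last iterate is within $C/B$ of $\nu_1$ in total variation, and*

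$$\mathbf P\big(|\bar L-\hat\lambda|>\tau/B\ \big|\ Y\big)\le C/B.$$

The total number of iterations is polynomial in $B$. The algorithm does not use $\Gamma$: the guarantee applies as soon as the budget $B$ is large enough. From (2) we get the following consequence.

**Corollary 2.** *Assume (5) and the default tuning. Let $f=\mathbb X\lambda^*$, where $\|\lambda^*\|_0\le s$ and $\|\lambda^*\|_\infty\le\sigma(nM)^q$, with $s\ge1$ and $q\ge0$. For every design and every $\varepsilon\in(0,1/2)$, annealed LMC returns $\hat\lambda$ to within $\varepsilon\tau$, with probability at least $1-\varepsilon$, in $(nM)^{O((q+1)s)}\varepsilon^{-O(1)}$ iterations.*

*Proof of Theorem 2.* Below, $C$ denotes absolute constants. Rescale $\lambda$, $\mathbb X$ and time so that $\tau=1$. Then $\operatorname{Tr}(\mathbb X^\top\mathbb X)/\beta\le B$. Let $t=Nh$ be the duration of a stage.

**Step 1: the distance from posterior to prior.** Put $v=\mathbb X\lambda-f$ and $\ell=\exp\{(2v^\top\xi-|v|^2)/\beta\}$. The quantity $\chi$ of Corollary 1 for $\nu_1$ is $\pi(\ell^2)/\pi(\ell)^2$. By (5), $\mathbf E\,\pi(\ell^2)\le1$.

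Let $p\propto e^{-|v|^2/\beta}\pi$ be the minimizer in (1), and let $\bar v=p(v)$. Jensen's inequality gives $|\bar v|^2/\beta\le\Gamma$ and $\pi(\ell)\ge\exp\{-\Gamma+2\bar v^\top\xi/\beta\}$. By the Cauchy-Schwarz inequality and (5),

$$\mathbf E\sqrt\chi\le e^\Gamma\big(\mathbf E\,e^{-4\bar v^\top\xi/\beta}\big)^{1/2}\le e^{2\Gamma}.$$

Also $\mathbf E\,\pi(\Phi)\le D$. Hence, with probability at least $1-2/B$,

$$\sqrt\chi\le B^3,\qquad\Phi(0)\le\pi(\Phi)\le B^2.\tag{6}$$

We fix such data. The function $F(\eta)=\log\pi(e^{-\eta\Phi})$ is convex, so $F(2\eta)-2F(\eta)$ is nondecreasing. The first bound in (6) therefore holds for every $\nu_\eta$ with $\eta\le1$.

**Step 2: annealing in continuous time.** Consider (3) with the schedule of the algorithm. The density of $\nu_{k/J}$ with respect to $\nu_{(k+1)/J}$ is at most $e^{\Phi/J}$, which is at most $e$ on $\{\Phi\le J\}$. Since $F(\eta)\ge-\eta B^2$,

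$$\nu_{k/J}(\Phi>J)\le e^{-k+kB^2/J}\,\pi(\Phi>J)\le e^{-k/2}/B.$$

By Corollary 1, stage $k+1$ maps $\nu_{k/J}$ to a law within $e^{-k/2}/B+CB^4t^{-1/38}$ of $\nu_{(k+1)/J}$ in total variation. Markov kernels contract this distance. Thus the law after $J$ stages is within $C/B+CB^7t^{-1/38}$ of $\nu_1$.

**Step 3: averaging.** Suppose the last stage starts from $\nu_1$, and let $\bar L^\circ$ be the average of the diffusion over the $N$ grid times. By (6),

$$\nu_1(|\lambda|^{5/4})\le B^3\pi(|\lambda|^{5/2})^{1/2}\le CB^4.$$

Replacing $\lambda$ by $\lambda\mathbf 1(|\lambda|\le R)$ therefore changes $\bar L^\circ$ and $\hat\lambda$ by at most $CB^4R^{-1/4}$ in mean. By Corollary 1, each truncated coordinate has autocovariance at most $CR^2B^4u^{-1/38}$ at lag $u$. Summing over lags and coordinates, for $h\le1\le t$ we obtain

$$\mathbf E|\bar L^\circ-\hat\lambda|\le C\big(RB^3t^{-1/76}+B^4R^{-1/4}\big).$$

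Take $R=B^{24}$, and let $t$ be a sufficiently large absolute power of $B$. Then the right side is at most $C/B^2$, and the error in Step 2 is at most $C/B$.

**Step 4: discretization.** We use Girsanov's formula as in [7, 8]. Let $T=(J+1)t$. The drift is $4B$-Lipschitz, and $|\nabla\Phi(0)|+\sup|\nabla U|\le CB^2$.

For $h\le1/(2B)$, an Euler step applies a deterministic linear contraction, adds a vector of norm at most $ChB^2$, and adds Gaussian noise. So each iterate has $L^2$ norm at most $\sqrt M+CB^2T+\sqrt{2MT}$, and the drift at that iterate has $L^2$ norm at most $CB^3T$.

The divergence of the interpolated Euler path from the diffusion path is a quarter of the expected integrated squared difference of the drifts. It is therefore at most

$$CB^2T\,(h^2B^6T^2+Mh).$$

This is at most $C/B^2$ when $C_1$ is large enough. Pinsker's and Markov's inequalities complete the proof. ∎

**Remark 1.** Step 1 shows that importance sampling from the prior also works with $e^{O(\Gamma)}$ draws, up to polynomial factors (see [5]). Theorem 2 thus does not beat exhaustive search in the worst case. It says that no design makes annealed LMC more than polynomially slower than that benchmark. Theorem 4 shows that this is false without annealing.

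## 4. Lower bounds

In this section the errors are independent $\mathcal N(0,1)$, the tuning is the default one, $f=\mathbb X\lambda^*$, and $M\le n$ with $M\asymp n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one, over both the noise and the diffusion.

**Theorem 3.** *For every $s\ge3$ there is a sequence of problems with $\|\lambda^*\|_0=s$ and $\|\lambda^*\|_\infty=n^8$ for which the following holds. Let $\eta_t\in[0,1]$ be any nondecreasing step function, possibly depending on the data, and let $L_0\sim\pi$. Then w.h.p. every point in the convex hull of $\{L_t:t\le n^{2s},\ \eta_t\ge n^{-2}\}$ has loss at least $1/2$.*

Here $\Gamma=O(s\log n)$ by (2), so the exponential dependence on $\Gamma$ is necessary.

**Theorem 4.** *For every $k$ there are $c>0$ and a sequence of problems with $\|\lambda^*\|_0=4$ and $\|\lambda^*\|_\infty=n^{33}$ for which the following holds. Let $\eta_t\equiv1$, and let $L_0=0$ or $L_0\sim\pi$. Then w.h.p. every point in the convex hull of $\{L_t:t\le n^k\}$ has loss at least $c$.*

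On these problems the EWA has risk $O(\log n/n)$. Annealed LMC computes it in $n^C$ iterations, where $C$ does not depend on $k$. At constant temperature, every time average up to $n^k$ is inconsistent, whatever the burn-in.

### 4.1. Blocks of nearly collinear columns

Both proofs use the following estimate, proved in the Appendix.

**Lemma 2.** *Let $d\zeta_t=a_t\,dt+dN_t$ between stopping times $\varsigma\le\vartheta\le T$, where $N$ is a continuous martingale with $d\langle N\rangle_t\le2\,dt$. Let $p\ge3$, $0<\delta<\Delta$ and $\zeta_\varsigma\le\delta$. Suppose that $a_t\zeta_t\le-2p$ whenever $\delta\le\zeta_t\le\Delta$. Then $\zeta$ reaches $\Delta$ by time $\vartheta$ with probability at most*

$$p^2T\,\delta^{p-2}/(\Delta-\delta)^p .$$

In particular, if $\Delta=3\delta$, $p\ge\log^2n$ and $T/\delta^2$ is polynomial in $n$, this probability is smaller than every power of $n$.

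We work on the event $\|\xi\|_\infty\le2\sqrt{\log n}$. Once an estimate has been shown to hold w.h.p., we enforce it by stopping the process when it first fails.

A *block* $c$ is a set of $d_c\ge2$ coordinates together with a scale $\Lambda_c$. Let $\bar\lambda_c$ be the mean of these coordinates, and put $x_c=\bar\lambda_c/\Lambda_c$. We describe the rows of $\mathbb X$ as linear forms in $\lambda$. They are of two kinds.

* For each $j\in c$ there is a row $\alpha_c(\lambda_j-\bar\lambda_c)$.
* There are *structural rows*, which are linear forms in the variables $x_c$.

The structural rows will contribute $o(1)$ to each squared column norm. We choose $\alpha_c^2\in[n/2,2n]$ to make that squared norm exactly $n$. The vector $\lambda^*$ will be constant on each block.

Let $\Psi(x)$ be the part of $\Phi$ coming from the structural rows. Averaging (3) over a block, with time measured in units of $d_c\Lambda_c^2$, gives

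$$dx_c=-(\eta_t\,\partial_{x_c}\Psi+b_c)\,dt+\sqrt2\,dW_c,\qquad b_c=\Lambda_c\sum_{j\in c}\frac{4\lambda_j}{\tau^2+\lambda_j^2}.\tag{7}$$

Since $|\partial_jU|\le2/\tau\le n/2$, we always have $|b_c|\le d_c\Lambda_cn$.

In the original time, the deviation $\lambda_j-\bar\lambda_c$ has drift $-\frac12\eta_t\alpha_c^2(\lambda_j-\bar\lambda_c)+O(n)$. Suppose the diffusion starts with $\|\lambda\|_\infty\le n$. By Lemma 2, w.h.p. all deviations stay below $H$ for any given polynomial time, where $H=6n$ if $\eta_t\equiv1$ and $H=3n^3$ if $\eta_t\ge n^{-2}$. Consequently

$$b_c=\frac{4d_c}{x_c}\Big(1+O\Big(\frac{H}{\Lambda_c|x_c|}\Big)\Big)\qquad\text{when }\Lambda_c|x_c|\ge2H.\tag{8}$$

A block thus behaves like a single coordinate whose attraction to zero is $d_c$ times stronger.

### 4.2. Proof of Theorem 3

Take one block of size $s$ and scale $n^8$, with the single structural row $\sqrt n\,x$. Each remaining coordinate has its own row $\sqrt n\,\lambda_j$, so that $n=M+1$. Let $\lambda^*$ equal $n^8$ on the block and $0$ elsewhere. Then w.h.p. $\pi(\Phi)\le n$.

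Let $\mu_t$ be the law of $L_t$ given the data. We claim that

$$\eta_t\,\mu_t(\Phi)+\mathcal K(\mu_t,\pi)\le\eta_t\,\pi(\Phi).\tag{9}$$

This holds at $t=0$. While $\eta_t=\eta$ is constant, the left side equals $\mathcal K(\mu_t,\nu_\eta)$ plus a constant, so it does not increase. Moreover (9) implies $\mu_t(\Phi)\le\pi(\Phi)$, so (9) survives an increase of $\eta$. This proves the claim.

Let $\varsigma=\inf\{t:\eta_t\ge n^{-2}\}$, which we may assume finite. By (9), $\mathcal K(\mu_\varsigma,\pi)\le1/n$. Pinsker's inequality then gives $\|L_\varsigma\|_\infty\le n$ w.h.p., so (8) holds afterwards with $H=3n^3$.

For $n^{-4}\le x\le n^{-2}$ we have $\partial_x\Psi=O(n)$. Hence $x$ times the drift in (7) equals $-4s+o(1)$. Apply Lemma 2 with $p=s$ and $T=n^{2s-16}$. The probability that $x$ reaches $n^{-2}$ is $O(Tn^{8-2s})=o(1)$. Every $\lambda$ with $x\le n^{-2}$ has loss at least $(1-n^{-2})^2$. ∎

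### 4.3. The design for Theorem 4

We may assume that $k\ge3$ is an integer. Put $d=k+8$, and let $m$ be a large constant depending on $k$. There are two kinds of blocks.

* The *light* blocks $x_{gi}$, for $g\le G$ and $i\le m$, have size $d$ and scale $n^8$. We call $\{x_{g1},\dots,x_{gm}\}$ a *group* and put $r_g=\sum_ix_{gi}$.
* The two *heavy* blocks $u,v$ have size $2$ and scale $n^{22}$.

Set

$$R=n^{11},\qquad\gamma=\log R,\qquad S=2n^{28}/d,\qquad w=\sqrt{2\gamma S}.$$

The structural rows are

$$x_{gi},\qquad\sqrt n\,(r_g+u+v),\qquad wu .$$

We denote their noise variables by $z_{gi}$, $z_g$ and $z_0$. Thus $M=Gmd+4$ and $n=M+Gm+G+1$, and we let $G\to\infty$. The vector $\lambda^*$ is defined by $x_{gi}=0$, $u=R$ and $v=20$.

Here is the mechanism; the proof is in the Appendix. The rows of the second type force every $r_g$ to follow

$$r=R+20-u-v.$$

At first $r$ is huge, and all light blocks are switched on. As $u$ relaxes, $r$ falls to $20$. This squeezes each group until a single block remains, and the squeezing selects a block with large noise $z_{gi}$. The other blocks cannot return within time $n^k$.

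To reach the truth, $v$ would now have to increase, which shrinks all the survivors together. They resist, because together they fit an amount of noise proportional to $n$.

## 5. Conclusion and outlook

The number $\Gamma$ that bounds the risk of the EWA also bounds the logarithm of the time needed to compute it by annealed LMC, up to a constant factor and a term logarithmic in the size of the problem. Neither statement needs a condition on the design. The computation is polynomial for each fixed sparsity, and the exponent must grow linearly with the sparsity. At constant temperature, no polynomial bound holds even for sparsity four.

The results have three limitations. The absolute constants in Theorem 2 are far too large to guide practice. The lower bounds concern the diffusion, and we have not proved them for the Euler scheme with the step size used in [8]. The designs of Section 4 are very ill-conditioned, so they do not conflict with the good behaviour observed there.

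It would be interesting to find the best constant in front of $\Gamma$, and to decide whether a trap reached from the origin can last for a time exponential in $n$.

## Appendix: proofs of technical results

### A.1. Proof of Lemma 1

Expectations are taken under $u\sim\varpi$. The function $\theta$ is $C^1$ and $\theta'>-1$. It grows at most linearly, because $q/\varpi$ is bounded and the tails of $\varpi$ are of order $e^{-3|u|}$. This justifies the integrations by parts below.

Put $t=\tanh u$ and $\varphi=\log\cosh\theta$. The change of variables formula and the identity $\mathbf E\theta'=3\mathbf E[t\theta]$ give

$$\mathcal K(q,\varpi)=3\,\mathbf E\big[\log(\cosh\theta+t\sinh\theta)-t\theta\big]+\mathbf E\big[\theta'-\log(1+\theta')\big].$$

We have $\cosh\theta+t\sinh\theta=(1-|t|)\cosh\theta+|t|e^{\theta\operatorname{sgn}t}$. By concavity of the logarithm, the first bracket is at least $(1-|t|)\varphi$.

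For the second bracket, put $y=\frac34t\tanh\theta$. The inequality $\log x\le x-1$ at $x=(1-y)(1+\theta')$ gives

$$\theta'-\log(1+\theta')\ge y\theta'+y+\log(1-y).$$

Integration by parts yields $\mathbf E[y\theta']=\frac34\mathbf E[t\varphi']=\frac34\mathbf E[(4t^2-1)\varphi]$. Furthermore,

$$-y-\log(1-y)\le\frac{9t^2}{16}\sum_{i\ge2}\frac{|\tanh\theta|^i}{i}\le\frac{9t^2}{16}\sum_{j\ge1}\frac{\tanh^{2j}\theta}{j}=\frac{9t^2}{8}\,\varphi .$$

Altogether,

$$\mathcal K(q,\varpi)\ge\mathbf E\big[\big(\tfrac94-3|t|+\tfrac{15}8t^2\big)\varphi\big].$$

The quadratic in $|t|$ has minimum $21/20$, and the lemma follows. ∎

### A.2. Proof of Lemma 2

Stop $\zeta$ when it reaches $\Delta$. By Itô's formula, the drift of $(\zeta-\delta)_+^p$ is at most

$$p(\zeta-\delta)_+^{p-2}\big[(\zeta-\delta)a+p-1\big].$$

This is at most $p^2\delta^{p-2}$ when $\zeta\le2\delta$. It is negative when $\zeta\ge2\delta$, since then $(\zeta-\delta)a\le\zeta a/2\le-p$. Take expectations and apply Markov's inequality. ∎

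### A.3. Proof of Theorem 4

For both initial conditions, $\|L_0\|_\infty\le n$ w.h.p. We measure time in units of $dn^{16}$ and follow the process up to $T=n^k$, which is longer than required. Constants may depend on $k$. The constants $m$ and $\kappa\in(0,1/50]$ are chosen in Step 4.

Put $\mu_g=\frac n2(r-r_g)+\frac{\sqrt n}2z_g$. Equation (7) becomes

$$\begin{aligned}
dx_{gi}&=\big[\mu_g+\tfrac12(z_{gi}-x_{gi})-b_{gi}\big]dt+\sqrt2\,dW_{gi},\\
du&=\gamma(R-u)\,dt+S^{-1}\Big[\sum_g\mu_g+\tfrac12wz_0-b_u\Big]dt+\sqrt{2/S}\,dW_u,\\
dv&=S^{-1}\Big[\sum_g\mu_g-b_v\Big]dt+\sqrt{2/S}\,dW_v .
\end{aligned}\tag{10}$$

The Brownian motions are independent of each other and of $\xi$. We have $b_{gi}=O(n^9)$ and $b_u,b_v=O(n^{23})$. By (8),

$$b_{gi}=4d/x_{gi}+O(1/n)\quad\text{if }|x_{gi}|\ge n^{-3},\qquad vb_v\ge0\quad\text{if }|v|\ge1/2.\tag{11}$$

Let $t_1=1-\kappa$. A light block *dies* at the first time $t\ge t_1$ at which $x_{gi}\le n^{-3}$. It is *alive* before that time and *dead* afterwards. We stop the process at $T$, or earlier if one of these conditions fails:

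* **(a)** $|r-r_g|<2R$ for all $g$;
* **(b)** for $t\ge t_1$, $|r-r_g|<4$ for all $g$, and $|x_{gi}|<n^{-2}$ for all dead blocks;
* **(c)** for $t\ge t_1$, $10<r<\sqrt n$.

We show that w.h.p. none of them fails before $T$. All estimates below hold w.h.p., uniformly in $g$, up to the stopping time.

**Step 1: the heavy blocks.** By (a), the terms $S^{-1}[\cdots]$ in (10) are $O(n^{-5})$. Hence $v=O(n^{-3})$ for $t\le n^2$. Lemma 2, applied to $\pm\sqrt S\,(u-R+Re^{-\gamma t})$, gives $R-u=Re^{-\gamma t}+O(n^{-3})$ throughout. Thus

$$r=Re^{-\gamma t}+20-v+o(1),\tag{12}$$

and the drift of $r$ is $-\gamma Re^{-\gamma t}+o(1)$. Since $Re^{-\gamma t_1}=R^\kappa\le n^{1/4}$, condition (c) holds up to time $n^2$.

**Step 2: all light blocks are switched on.** Define independent Ornstein-Uhlenbeck processes by

$$dy_{gi}=\tfrac12(z_{gi}-y_{gi})\,dt+\sqrt2\,dW_{gi},\qquad y_{gi}(0)=0.$$

They are $O(\log n)$ on $[0,2]$. The difference $E_{ij}=(x_{gi}-x_{gj})-(y_{gi}-y_{gj})$ satisfies

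$$E_{ij}'=-\tfrac12E_{ij}-b_{gi}+b_{gj},\qquad E_{ij}(0)=o(1).\tag{13}$$

Put $I_t=\max_{g,i}\int_0^t|b_{gi}|$. Then $|E_{ij}|\le2I_t+o(1)$.

Let $K=(mn+1)/2$. By (10) and Step 1, for $t\le t_1$ the drift of $r-r_g$ is

$$-K(r-r_g)+\sum_ib_{gi}+O\big(\gamma Re^{-\gamma t}+\sqrt{n\log n}\big).$$

We solve this linear equation. Its Gaussian part has variance $O(1/n)$ and is uniformly $o(1)$. With $\rho(t)=R(e^{-\gamma t}-e^{-Kt})$, we obtain

$$r-r_g=(R+20)e^{-Kt}+O(\gamma/n)\,\rho(t)+O(I_t)+o(1).\tag{14}$$

Together with (12), this gives $r_g=(1+o(1))\rho(t)+O(1+I_t)$.

Put $t_0=n^{-10}$, so that $I_{t_0}=O(1/n)$. The function $\rho$ is unimodal, with $\rho(t_0)\asymp n^2$ and $\rho(t_1)\sim R^\kappa$. Therefore, on $[t_0,t_1]$ and as long as $I_t\le1$, every $x_{gi}$ is at least a constant times $R^\kappa$. By (11), $b_{gi}=O(R^{-\kappa})$ there.

It follows that $I_{t_1}=o(1)$ and that (a) holds on $[0,t_1]$. At time $t_1$ all blocks are alive, $r-r_g=o(1)$ and $E_{ij}=o(1)$.

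**Step 3: condition (b) persists.** Consider a dead block. When $n^{-3}\le|x_{gi}|\le n^{-2}$, the product of $x_{gi}$ with its drift is $-4d+o(1)$, by (11) and $\mu_g=O(n)$. Apply Lemma 2 to $\pm x_{gi}$ with $p=d$, starting at the time of death. The probability that some dead block reaches $\pm n^{-2}$ is $O(n\cdot Tn^{6-d})=O(1/n)$.

Next fix a smooth function $\psi$ with $0\le\psi'\le1$, such that $\psi=0$ below $1/(8m)$ and $\psi'=1$ above $1/(4m)$. The process $\zeta=r-\sum_i\psi(x_{gi})$ differs from $r-r_g$ by at most $1/4$. Since $\psi'(x_{gi})b_{gi}=O(1)$, its drift is

$$-\frac n2(r-r_g)\sum_i\psi'(x_{gi})+O(\sqrt{n\log n}).$$

The sum is at least $1$, because $r_g>6$. So $\zeta$ times its drift is at most $-n/4$ when $|\zeta|\ge1$. The quadratic variation of $\zeta$ has bounded rate. Lemma 2, applied to constant multiples of $\pm\zeta$, gives $|\zeta|<3$. Thus (b) does not fail, and neither does (a).

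**Step 4: the survivors have large noise.** On $[1+\kappa,n^2]$, (12) and (b) give $x_{gi}\le25$. Let $i$ maximize $y_{gi}(1)$, and put

$$\omega_g=\max_{j\le m}\ \sup_{|t-1|\le\kappa}|y_{gj}(t)-y_{gj}(1)|.$$

Suppose that $y_{gi}(1)-y_{gj}(1)\ge2\omega_g+d+26$. While block $j$ is alive and $x_{gi}-x_{gj}\ge1$, (11) gives $b_{gj}\ge0$ and $b_{gi}\le5d$. By (13), $E_{ij}\ge-d$ at such times in $[t_1,1+\kappa]$. By continuity, $x_{gi}-x_{gj}\ge26$ on this interval for as long as $j$ is alive. Hence $j$ is dead at time $1+\kappa$.

Write $y_{gj}(1)=az_{gj}+a'z'_{gj}$, where $a,a'>0$ are absolute constants and the $z'_{gj}$ are standard Gaussian variables independent of $\xi$. Every block $j$ alive at time $1+\kappa$ satisfies

$$z_{gj}\ge Z_g:=\frac1a\Big(\max_iy_{gi}(1)-a'\max_iz'_{gi}-2\omega_g-d-26\Big).$$

The variables $Z_g$ are independent and integrable, and their common law does not depend on $n$. If $e_m$ is the expected maximum of $m$ independent standard Gaussian variables, then

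$$a\,\mathbf EZ_g=\big(\sqrt{a^2+a'^2}-a'\big)e_m-2\,\mathbf E\omega_g-d-26.$$

Choose $m$ large, and then $\kappa$ small, so that $\mathbf EZ_g\ge2d+30$. By the law of large numbers, w.h.p.

$$\sum_gZ_g\ge(2d+28)G.\tag{15}$$

**Step 5: one block survives in each group.** Consider two blocks of a group that are alive at a time in $[1+\kappa,n^2]$. Their difference $V=x_{gi}-x_{gj}$ satisfies $|V|\le25$ and $d\langle V\rangle=4\,dt$.

By (11), the contribution of the prior to the drift of $V$ is $4dV/(x_{gi}x_{gj})+o(1)$, and its main term has the sign of $V$. The rest of the drift is bounded by $K'=3\sqrt{\log n}$. So $\cosh(K'V)$ has drift at least $K'^2\ge1$.

The expected time during which both blocks stay alive is therefore at most $\cosh(25K')=n^{o(1)}$. There are $O(n)$ pairs. By Markov's inequality, at time $n^2$ each group has at most one block alive. It has at least one, because $r_g>6$.

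**Step 6: condition (c) persists.** For $t\ge n^2$, let $x_g^*$ be the survivor of group $g$. Denote its noise by $z_g^*\ge Z_g$ and its prior force by $b_g^*$. By (b), $|x_g^*-r|\le4+o(1)$. Put

$$P=v-S^{-1}\sum_gx_g^* .$$

Then $P=v+o(1)$ and $r=20-P+o(1)$, and $P=o(1)$ at time $n^2$. The forces $\mu_g$ cancel in (10). Thus $d\langle P\rangle\le4\,dt/S$, and the drift of $P$ is $-F/S$, where

$$F=b_v+\sum_g\Big(\frac{z_g^*-x_g^*}2-b_g^*\Big).$$

If $1\le P\le3$, then $b_v\ge0$, $12\le x_g^*\le24$ and $b_g^*\le d$. By (15), $F\ge G$.

If $-3n^{1/4}\le P\le-n^{1/4}$, then $b_v\le0$, $x_g^*\ge n^{1/4}$ and $b_g^*\ge0$. Hence $F\le-G$.

Apply Lemma 2 to $\pm\sqrt{S/2}\,P$ with $p=G/4$. We find that $-3n^{1/4}<P<3$ up to the stopping time, so (c) does not fail. The process therefore runs until $T$.

**Step 7: the loss.** We have shown that $r_g>6$ and $R-u\ge-o(1)$ on $[t_0,T]$. On $[0,t_0]$ we have $r_g\ge-O(1)$ and $R-u\ge R/2$. The whole path thus lies in the half-space

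$$\sum_{g,i}x_{gi}+(R-u)\ge5G,$$

and so does its convex hull. For $\lambda$ in this half-space, the Cauchy-Schwarz inequality gives

$$|\mathbb X\lambda-f|^2\ge\sum_{g,i}x_{gi}^2+w^2(R-u)^2\ge\frac{25G^2}{Gm+1}\ge cn.\qquad∎$$
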